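\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\A{\mathbb{A}}
\def\B{\mathbb{B}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ev}{ev}

\title[Hilbert's thirteenth problem for Domain-Driven formulations]
{\bf Hilbert's Thirteenth Problem for Domain-Driven Formulations:\\
$C^2$ Univariate Convex Constraints Are Not Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Domain-Driven Solver (DDS) of Karimi and Tun\c{c}el combines a fixed list of convex constraints with an open-ended list of epigraphs of univariate convex functions. We ask whether extending the second list is enough to model every analytic convex function exactly. We prove the following: (1) if a $C^\infty$ convex function of at least two variables has an exact lifted formulation over convex sets definable in the real exponential field (these include all the constraints implemented in DDS 2.0) and finitely many $C^2$ univariate convex functions or their perspectives, then it satisfies an algebraic partial differential equation on some open set; (2) the analytic function $\sum_{k\geq 1}e^{-kx_1}k^{-x_2}$, $x_1>0$, whose Hessian is positive definite, has no such formulation, even locally; (3) the same function is not a finite superposition of $C^1$ univariate functions and addition, which answers a question of Vitushkin; and (4) without perspectives, convex semialgebraic sets and finitely many arbitrary closed 2-dimensional convex sets cannot represent the relative entropy cone. For $C^\infty$ univariate functions, (3) is a classical result of Ostrowski. Our main tool is a linear independence theorem which supplies algebraic substitutes for the derivatives that do not exist.
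\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

A convex optimization problem in Domain-Driven form is written as
\begin{equation}\label{eq:dd}
\inf_x\{\langle c,x\rangle : Ax\in D_1\oplus\cdots\oplus D_\ell\},
\end{equation}
with each $D_i$ taken from a library of convex sets. The library of DDS 2.0 \cite{DDS} has two parts. One part is fixed. It contains symmetric cones, power cones, hyperbolicity cones, and epigraphs of matrix norms and of classical and quantum entropies. The other part is a table of epigraphs of univariate convex functions, and Karimi and Tun\c{c}el point out that the table can be enlarged at will. Auxiliary variables are allowed in \eqref{eq:dd}, so the entries of the table can be added, nested, and partially minimized, in combination with all the other constraints.

How far does this design reach? There are reasons to expect that it covers every sufficiently regular convex function. In practice, a handful of cones models large benchmark collections \cite{LYBV}. In the semialgebraic setting, second-order cones suffice for every convex body with a Nash-smooth boundary of positive curvature \cite{Sch25}. Outside convexity, the solution of Hilbert's thirteenth problem by Kolmogorov and Arnold \cite{Kol,Arn} expresses every continuous function on a cube through continuous univariate functions and addition.

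In this article we show that the expectation fails for tables of $C^2$ functions, even if the table is chosen after seeing the function to be modeled. The question differs from the usual ones about lifts in several ways:
\begin{itemize}
\item The sets in the formulation are not prescribed. They need not be semialgebraic, analytic, or definable in an o-minimal structure.
\item The function to be modeled is analytic and has a positive definite Hessian. It has no singularities or faces that could serve as an obstruction.
\item The optimality conditions involve the derivatives of the functions in the table, and these are only $C^1$. The classical way of excluding superpositions is to differentiate many times and count parameters \cite{Hil,Ost}. Vitushkin asked whether there is an analytic function of two variables that is not a superposition of $C^1$ univariate functions and addition \cite{Vit77} (see also \cite{VH,Vit04}). To the best of our knowledge, this question had remained open. We answer it on the way to our main result.
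\end{itemize}

The main part of the article contains the convex analysis and the algebra, and the real analysis is in the appendices. Section~\ref{sec:kkt} turns a formulation into a nonsingular system of equations. Section~\ref{sec:sys} derives a differential equation from such a system. Section~\ref{sec:zeta} treats the explicit example, and Section~\ref{sec:re} treats relative entropy and power cones. Appendices~\ref{app:reg} and~\ref{app:ind} prove the independence theorem used in Section~\ref{sec:sys}. Appendix~\ref{app:comp} compares the results with earlier work.

\subsection{Main results}
We call a set \emph{definable} if it is first-order definable, with real parameters, in the real exponential field $(\R,+,\cdot,<,\exp)$. Semialgebraic sets are definable. So are power cones with real exponents, the epigraph of vector relative entropy, and (using spectral decompositions) the epigraphs of quantum entropy and quantum relative entropy. Products, intersections, and projections preserve definability. Hence any combination of the constraints implemented in DDS 2.0 amounts to one definable convex set.

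For a closed proper convex function $g:\R\to\R\cup\{+\infty\}$, let
\[
K(g):=\cl\{(u,v,w)\in\R^3 : u>0,\ u\,g(v/u)\leq w\}
\]
be the epigraph of its perspective. The slice $u=1$ is the epigraph of $g$.

\begin{definition}\label{def:form}
Let $U\subseteq\R^n$ be nonempty, open, and convex. A \emph{$C^2$ formulation} of $f:U\to\R$ is an identity
\begin{equation}\label{eq:form}
f(x)=\min\{\tau : (x,\tau,y_1,\ldots,y_m)\in S,\ \ y_i\in K(g_i)\ \ \forall i\},\qquad x\in U,
\end{equation}
where the minimum is attained, $S$ is a definable convex set, and each $g_i$ is a closed proper univariate convex function which is $C^2$ on the interior of its domain.
\end{definition}

Every exact lifted description of the epigraph of $f$ by such sets gives an identity \eqref{eq:form}, since additional variables can be projected out of $S$.

\begin{example}
A constraint $\sum_i\alpha_i g_i(a_i^\top x+\beta_i)\leq\tau$ with $\alpha_i>0$, of the type that DDS builds from its table, is equivalent to
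\[
\sum_i\alpha_iw_i\leq\tau,\qquad y_i=(1,\ a_i^\top x+\beta_i,\ w_i)\in K(g_i).
\]
The linear conditions become part of $S$.
\end{example}

We also need a notion of superposition which allows implicit functions.

\begin{definition}\label{def:sys}
A function $f$ on a nonempty open set $U\subseteq\R^n$ is \emph{given by a $C^1$ system} if there are $C^1$ functions $t_1,\ldots,t_m:U\to\R$, $C^1$ curves $\gamma_i$ with values in $\R^{d_i}$ defined on neighborhoods of $t_i(U)$, a polynomial map $P$, and a polynomial $Q$ with the following properties. Writing $\gamma(t):=(\gamma_1(t_1),\ldots,\gamma_m(t_m))$, for every $x\in U$ we have
\begin{equation}\label{eq:sys}
P\big(x,\gamma(t(x))\big)=0,\qquad f(x)=Q\big(x,\gamma(t(x))\big),
\end{equation}
and the Jacobian of $t\mapsto P(x,\gamma(t))$ at $t(x)$ has rank $m$. The \emph{size} of the system is $d:=d_1+\cdots+d_m$.
\end{definition}

\begin{example}\label{ex:sup}
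Consider a finite superposition of polynomials and $C^1$ univariate functions $g_1,\ldots,g_m$, listed in the order of evaluation. The argument $t_i$ of $g_i$ is a polynomial in $x,g_1(t_1),\ldots,g_{i-1}(t_{i-1})$. With $\gamma_i(t_i):=(t_i,g_i(t_i))$, these equations form a $C^1$ system whose Jacobian is triangular with unit diagonal.
\end{example}

By an \emph{algebraic partial differential equation} for $f$ we mean an identity $H\big((\partial^\alpha f)_\alpha\big)=0$, where $H$ is a nonzero real polynomial in finitely many variables.

\begin{theorem}\label{thm:main}
Let $n\geq2$, and let the convex function $f\in C^\infty(U)$ have a $C^2$ formulation. Then, on some nonempty open subset of $U$, $f$ is given by a $C^1$ system and satisfies an algebraic partial differential equation.
\end{theorem}

The second conclusion follows from the first by the next theorem, which does not involve convexity.

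\begin{theorem}\label{thm:sys}
Let $n\geq2$, and let $f\in C^\infty(U)$ be given by a $C^1$ system of size $d$. There is a nonempty open set $V\subseteq U$ such that, for every $N$, any $n+(N+1)d+1$ of the derivatives $\partial^\alpha f$ with $|\alpha|\leq N$ satisfy a nontrivial real polynomial relation on $V$. In particular, $f$ satisfies an algebraic partial differential equation on $V$.
\end{theorem}

Our example is the objective function of a geometric program with infinitely many terms:
\begin{equation}\label{eq:zeta}
\zeta(x_1,x_2):=\sum_{k=1}^\infty\exp(-kx_1-x_2\ln k),\qquad x_1>0,\ x_2\in\R.
\end{equation}
Its logarithm is the log-partition function of the discrete power law with exponential cutoff.

\begin{corollary}\label{cor:zeta}
The functions $\zeta$ and $\ln\zeta$ are analytic, with positive definite Hessians, on the half-plane $x_1>0$. On every nonempty open convex subset of this half-plane:
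\begin{itemize}
\item[(a)] neither function has a $C^2$ formulation;
\item[(b)] $\zeta$ is not a finite superposition of $C^1$ univariate functions, addition, and multiplication.
\end{itemize}
\end{corollary}

Definition~\ref{def:form} allows perspectives, whereas the table of DDS consists of 2-dimensional sets. Our last result shows that perspectives add modeling power. It needs no smoothness of the 2-dimensional sets.

\begin{theorem}\label{thm:re}
Let $f$ be convex, analytic, and positively homogeneous of degree one on a nonempty open convex cone $U\subseteq\R^n$. Suppose that
\[
f(x)=\min\{\tau:(x,\tau,y_1,\ldots,y_m)\in S,\ \ y_i\in D_i\ \ \forall i\},\qquad x\in U,
\]
where $S$ is convex and semialgebraic, and the $D_i\subseteq\R^2$ are arbitrary closed convex sets. Then $f$ is an algebraic function. In particular, the relative entropy cone and the 3-dimensional power cones with irrational exponents have no exact lifts over such sets.
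\end{theorem}

\noindent{\bf Note:} We do not know whether Theorem~\ref{thm:main} remains true for convex functions $g_i$ that are not assumed to be $C^2$. All the results concern exact formulations and say nothing against approximation.

\section{From a formulation to a system of equations}\label{sec:kkt}

In this section we prove the first conclusion of Theorem~\ref{thm:main}. The optimality conditions of \eqref{eq:form} can be degenerate, and neither the primal nor the dual solution has to be unique. We first isolate variables that depend continuously on $x$. Then we use convexity to show that they solve a nonsingular system.

\subsection{A minimal formulation}
Among all $C^2$ formulations of $f$ on all nonempty open convex subsets $V$ of $U$, choose one with the least $m$. Write $K_i:=K(g_i)$ and $K:=K_1\oplus\cdots\oplus K_m$. A polyhedral constraint on $y_i$ can be absorbed in $S$, and $y_i$ can then be projected out. Therefore:
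\begin{itemize}
\item[(M)] replacing one of the $K_i$ by a polyhedron does not give a formulation of $f$ on any nonempty open convex subset of $V$.
\end{itemize}
Below we shrink $V$ several times, always to a ball. Recall that a closed convex cone contained in a plane is polyhedral.

\smallskip
\noindent{\bf Strict feasibility.} Let $F:=\{(x,\tau,y)\in S:y\in K\}$. If the projection of $F$ onto the variable $y_i$ misses $\inte K_i$, then it lies in the intersection of $K_i$ with a plane through the origin. This contradicts (M). By averaging, $S$ contains a point with $y\in\inte K$.

\smallskip
\noindent{\bf Primal solutions.} Call $(u,v,w)\in K_i$ \emph{regular} if $u>0$ and $v/u\in\inte\dom g_i$. The other points of $K_i$ lie in at most three polyhedral subcones: the one with $u=0$, and those with $v=bu$ for an endpoint $b$ of $\dom g_i$. Choose for each $i$ either the regular part or one of these subcones. The set of $x\in V$ having an optimal $y$ of the chosen type is $\sigma$-compact, because a definable set is a finite union of locally closed cells. These finitely many sets cover $V$, so one of them has an interior point by the Baire category theorem. By (M), it is the one in which every $y_i$ is regular. After shrinking $V$, every $x\in V$ has such an optimal solution.

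\smallskip
\noindent{\bf Dual solutions.} For $x\in V$, let $\mathcal H(x)$ be the set of $\eta$ in the dual cone $K^*$ such that
\begin{equation}\label{eq:dual}
\tau'-f(x)-\nabla f(x)^\top(x'-x)\geq\langle\eta,y'\rangle\qquad\forall(x',\tau',y')\in S.
\end{equation}
By convexity, the left side is nonnegative on $F$. Strict feasibility and Lagrange duality give $\mathcal H(x)\neq\emptyset$. The graph of $\mathcal H$ is closed, and substituting the strictly feasible point in \eqref{eq:dual} shows that $\mathcal H$ is locally bounded. Moreover, $\langle\eta_i,y_i\rangle=0$ for every $\eta\in\mathcal H(x)$ and every optimal $y$ at $x$.

The set of $x$ for which some $\eta\in\mathcal H(x)$ has $\eta_i=0$ is closed in $V$. At such an $x$, replacing $K_i$ by $\R^3$ does not change the minimum. So this set has empty interior by (M), and we shrink $V$ to avoid it for every $i$.

Now fix an optimal solution at $x$ with all $y_i$ regular, and any $\eta\in\mathcal H(x)$. Then $\eta_i$ is a nonzero functional supporting $K_i$ at $y_i$. Since $g_i$ is differentiable, we get
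\begin{equation}\label{eq:YL}
\begin{aligned}
y_i&=u_iY_i, & Y_i&:=(1,\ t_i,\ z_i),\\
\eta_i&=\mu_iL_i, & L_i&:=(\sigma_it_i-z_i,\ -\sigma_i,\ 1),
\end{aligned}
\end{equation}
with $u_i,\mu_i>0$, $z_i=g_i(t_i)$, and $\sigma_i=g_i'(t_i)$. The slope $\sigma_i$ can be read from $\eta_i$, and it does not depend on the choice of $\eta\in\mathcal H(x)$. As $\mathcal H$ is locally bounded with closed graph, $\sigma_i$ is a continuous function of $x$.

\smallskip
\noindent{\bf Positive curvature.} If $\sigma_i$ were constant on an open set, then so would be $L_i$. We could replace $K_i$ by the half-space $\langle L_i,y_i\rangle\geq0$ there, contrary to (M). Hence $\sigma_i(V)$ is an interval of positive length. It therefore contains a value $g_i'(b)$ with $g_i''(b)>0$. Near this value the monotone function $g_i'$ has a continuous inverse. Shrinking $V$ once for each $i$, we obtain
\begin{equation}\label{eq:curv}
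t_i:V\to\R\ \text{ is continuous},\qquad g_i''(t_i(x))>0\quad\forall x\in V.
\end{equation}

\subsection{Definable sets along a continuous map}
We use the following published results.
\begin{itemize}
\item[(E1)] The real exponential field is o-minimal \cite{Wil}. Consequently it has definable choice and $C^1$ cell decomposition, and $\dim(\cl X\setminus X)<\dim X$ for every nonempty definable set $X$. Cell decomposition needs no new parameters \cite{vdD}.
\item[(E2)] Suppose that a real tuple $b$ is definable using only the parameters $a$. Then $b$ consists of coordinates of a solution $w\in\R^r$ of $r$ equations $G(a,w,e^w)=0$, where $G$ is a polynomial map with rational coefficients, $e^w$ is taken coordinatewise, and the Jacobian of $w\mapsto G(a,w,e^w)$ is nonsingular at that solution. This follows from Wilkie's model completeness and desingularization theorems \cite{Wil}; see \cite[Section 4]{JW}.
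\end{itemize}

\begin{lemma}\label{lem:def}
Let $\Sigma$ be a definable set, $\psi$ a definable map on $\Sigma$, and $a:V\to\Sigma$ a continuous map. There are $x^0\in V$ and a $C^1$ manifold $M\subseteq\Sigma$ such that $\psi|_M$ is $C^1$ and $a(x)\in M$ for all $x$ near $x^0$. Moreover, for a splitting $a=(a',a'')$ of the coordinates, $M$ is given near $a(x^0)$ by setting $a''$ equal to certain coordinates of $w(a')$. Here $w(a')$ is the local solution of a nonsingular square system $G(a',w,e^w)=0$ with $G$ a real polynomial map.
\end{lemma}

\begin{proof}
Fix a finite tuple $c$ of parameters defining $\Sigma$ and $\psi$. Among the closed $c$-definable sets $X$ such that $a^{-1}(X)$ has nonempty interior, choose one of least dimension $\kappa$. There are countably many $c$-definable sets. The closure of one of dimension less than $\kappa$ has a closed, nowhere dense preimage under $a$. By the Baire category theorem, there is $x^0\in\inte a^{-1}(X)$ such that $a^0:=a(x^0)$ lies in no $c$-definable set of dimension less than $\kappa$.

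Take a $c$-definable $C^1$ cell decomposition compatible with $X$, $\Sigma$, and $\psi$, and let $M$ be the cell containing $a^0$. Then $M\subseteq X\cap\Sigma$ and $\dim M=\kappa$. By (E1), $a^0$ is not in the closure of any other cell of $X$. So $X=M$ near $a^0$, and $a(x)\in M$ for $x$ near $x^0$.

The cell $M$ is the graph $a''=\theta(a')$ of a $c$-definable $C^1$ map on an open subset of $\R^\kappa$. Apply (E2) to $\theta((a^0)')$, with the parameters $(c,(a^0)')$. Restricted to suitable rational boxes, the local solution $w(a')$ of the resulting system is $c$-definable. The set of $a'$ at which the relevant coordinates of $w(a')$ equal $\theta(a')$ is then $c$-definable and contains $(a^0)'$. Its boundary has dimension less than $\kappa$, so $(a^0)'$ lies in its interior.
\end{proof}

\subsection{Nonsingularity}
Treat $t,z,\sigma\in\R^m$ as independent variables, and define $Y_i$ and $L_i$ by \eqref{eq:YL}. Let $\Sigma$ be the set of $a=(x,\tau,t,z,\sigma)$ for which there exist $u,\mu\in\R^m_{++}$ and $p\in\R^n$ such that
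\[
s:=\big(x,\tau,(u_iY_i)_i\big)\in S,\qquad \nu:=\big(p,-1,(\mu_iL_i)_i\big)
\]
satisfy $\langle\nu,s'-s\rangle\leq0$ for all $s'\in S$. The functions $g_i$ do not occur in this description, so $\Sigma$ is definable. Let $\psi(a)=(u,\mu,p)$ be a definable choice. By \eqref{eq:dual}--\eqref{eq:curv},
\[
a(x):=\big(x,\ f(x),\ t(x),\ (g_i(t_i(x)))_i,\ (g_i'(t_i(x)))_i\big)
\]
is a continuous map from $V$ to $\Sigma$. Let $x^0$, $M$, and $G$ be as in Lemma~\ref{lem:def}.

In the equations that describe $M$, substitute $z_i=g_i(t_i)$ and $\sigma_i=g_i'(t_i)$. We obtain a system in the unknowns $(\tau,t,w)$, with parameter $x$. It is polynomial in $x$ and in the $C^1$ curves
\[
\tau\mapsto\tau,\qquad t_i\mapsto\big(t_i,g_i(t_i),g_i'(t_i)\big),\qquad w_l\mapsto(w_l,e^{w_l}).
\]
Near $x^0$ it has a continuous solution with $\tau=f(x)$. We claim that its Jacobian with respect to $(\tau,t,w)$ is injective at $x^0$.

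Let $(\dot\tau,\dot t,\dot w)$ be in the kernel. Then the vector
\[
\dot a:=(0,\dot\tau,\dot t,\dot z,\dot\sigma),\qquad \dot z_i:=\sigma_i\dot t_i,\qquad \dot\sigma_i:=g_i''(t_i)\dot t_i,
\]
is tangent to $M$. Along a $C^1$ curve in $M$ with this velocity, $s$ stays in $S$ and $\nu$ stays normal to $S$ at $s$. This gives $\langle\nu,\dot s\rangle=0$, and monotonicity of the normal cone gives $\langle\dot\nu,\dot s\rangle\geq0$. We have $\dot Y_i=\dot t_i\,(0,1,\sigma_i)$ and $\dot L_i=\dot\sigma_i\,(t_i,-1,0)$. Hence
\[
\langle L_i,Y_i\rangle=\langle L_i,\dot Y_i\rangle=\langle\dot L_i,Y_i\rangle=0,\qquad \langle\dot L_i,\dot Y_i\rangle=-g_i''(t_i)\,\dot t_i^{\,2}.
\]
Since $\dot x=0$, it follows that
\[
0=\langle\nu,\dot s\rangle=-\dot\tau,\qquad
0\leq\langle\dot\nu,\dot s\rangle=-\sum_{i=1}^m u_i\mu_i\,g_i''(t_i)\,\dot t_i^{\,2}.
\]
By \eqref{eq:curv} we get $\dot a=0$, and nonsingularity of the system $G=0$ gives $\dot w=0$. This proves the claim.

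Apply the implicit function theorem to a nonsingular square subsystem. It shows that the continuous solution is $C^1$ near $x^0$. Thus $f$ is given by a $C^1$ system on a neighborhood of $x^0$, and Theorem~\ref{thm:main} is reduced to Theorem~\ref{thm:sys}.

\section{Systems of univariate $C^1$ functions}\label{sec:sys}

In this section we prove Theorem~\ref{thm:sys}. If the curves $\gamma_i$ were $C^\infty$, implicit differentiation would express all derivatives of $f$ of order at most $N$ through $x$ and the derivatives of the $\gamma_i$ of order at most $N$. These are only $n+(N+1)d$ quantities. However, smoothness of $f$ does not imply smoothness of the curves. For instance, $x_1x_2=(x_1+g(x_1))x_2-g(x_1)x_2$ for every $g$. We will construct substitutes for the derivatives of the curves, and show that the formulas of implicit differentiation remain correct with these substitutes.

\subsection{Transversal arguments}
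We call $C^1$ functions $s_1,\ldots,s_k$ \emph{transversal} on an open set if, at every point, their gradients are nonzero and no two of them are parallel. The number $k$ may exceed $n$.

After finitely many shrinkings of $U$, each $t_i$ is either constant or has a nowhere vanishing gradient, and any two nonvanishing gradients are parallel either everywhere or nowhere. If $\nabla t_i$ and $\nabla t_j$ are parallel everywhere, then $t_i$ is locally a $C^1$ function of $t_j$; to see this, use $t_j$ as the first coordinate of a chart. Choose one representative $s_j$ from each class of parallel gradients. Collect the curves of that class, as functions of $s_j$, in a single $C^1$ curve $\Gamma_j$. Substitute the values of the curves with constant arguments in $P$ and $Q$. On a small ball $V$, the system becomes
\[
P\big(x,\Gamma_1(s_1),\ldots,\Gamma_k(s_k)\big)=0,\qquad f=Q\big(x,\Gamma_1(s_1),\ldots,\Gamma_k(s_k)\big),
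\]
where $s_1,\ldots,s_k$ are transversal and the $\Gamma_j$ have at most $d$ components in total. If $k=0$, then $f$ is a polynomial on $V$ and the theorem is clear. Assume $k\geq1$.

The Jacobian with respect to $s=(s_1,\ldots,s_k)$ is the product of the original Jacobian and the injective matrix $\partial t/\partial s$, so it has rank $k$. We keep $k$ of the equations and shrink $V$ so that the $k$-by-$k$ matrix $J$ with columns
\[
J_j:=\frac{\partial P}{\partial\Gamma_j}\,\Gamma_j'(s_j)
\]
is nonsingular on $V$. From now on $V$ is fixed. Writing $\partial_q:=\partial/\partial x_q$, we have
\begin{equation}\label{eq:J}
J\,\partial_qs+P_{x_q}=0.
\end{equation}

\subsection{Formal differentiation}
Introduce vectors of indeterminates $X_{j,l}$, $l\geq0$, of the same length as $\Gamma_j$. Regard $P$ and $Q$ as polynomials in $x$ and the $X_{j,0}$. Let $\bar J$ be the matrix with columns $(\partial P/\partial X_{j,0})X_{j,1}$. Its determinant is a nonzero polynomial, because it specializes to $\det J$. For $R$ in the ring $\mathcal R:=\R[x,X,1/\det\bar J]$, define a row vector $\rho(R)$ and an element $\bar\partial_qR\in\mathcal R$ by
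\begin{equation}\label{eq:formal}
\rho(R)_j:=\sum_{l}\frac{\partial R}{\partial X_{j,l}}\,X_{j,l+1},\qquad
\bar\partial_qR:=R_{x_q}-\rho(R)\,\bar J^{-1}P_{x_q}.
\end{equation}
Put $R_\alpha:=\bar\partial_1^{\alpha_1}\cdots\bar\partial_n^{\alpha_n}Q$. For $|\alpha|\leq N$, $R_\alpha$ involves only $x$ and the $X_{j,l}$ with $l\leq N$. Any $n+(N+1)d+1$ of these rational functions are therefore algebraically dependent. It suffices to prove that, for every real polynomial $H$,
\begin{equation}\label{eq:goal}
H\big((R_\alpha)_\alpha\big)=0\ \text{ in }\mathcal R\quad\Longrightarrow\quad H\big((\partial^\alpha f)_\alpha\big)=0\ \text{ on }V.
\end{equation}
The last assertion of Theorem~\ref{thm:sys} will follow, since $\binom{N+n}{n}>n+(N+1)d$ for large $N$ when $n\geq2$.

\subsection{Fields of measurable functions}
Let $\mathcal U$ be an ultrafilter in the Boolean algebra of measurable subsets of $V$ modulo null sets. Let $\F_0$ be the ring of measurable functions on $V$, where two functions are identified if they agree on a member of $\mathcal U$. It is a field.

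We say that a function is \emph{piecewise} of a given type if $V$ is, up to a null set, a countable union of measurable sets on each of which the function agrees with a function of that type. We use the following subfields of $\F_0$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|}
\hline
{\bf field} & {\bf classes of functions that are piecewise}\\ \hline
$\F_1$ & in $C^1(V)$\\ \hline
$\A_j$ & of the form $a(s_j)$ with $a\in C^1(\R)$\\ \hline
$\B_j$ & of the form $b(s_j)$ with $b:\R\to\R$ Borel\\ \hline
\end{tabular}
\end{center}
To invert a nonzero element $h$ of $\F_1$ or $\A_j$, refine the pieces by the sets $\{|h|>1/p\}$, $p=1,2,\ldots$. Note that $\A_j\subseteq\F_1\cap\B_j$.

Two $C^1$ functions that agree on a measurable set have the same gradient almost everywhere on that set. Hence piecewise differentiation defines derivations $\partial_q:\F_1\to\F_0$. For $a\in\A_j$ there is a unique $a'\in\B_j$ such that $\partial_qa=a'\,\partial_qs_j$ for all $q$.

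The next theorem is the key to the proof. It says that the nonsmooth parts of functions of transversal arguments cannot cancel each other in a multilinear expression.

\begin{theorem}\label{thm:ind}
Let $n\geq2$, and let $s_1,\ldots,s_k$ be transversal on $V$. For each $j$, let $b_{j,1},\ldots,b_{j,r_j}\in\B_j$ be linearly independent over $\A_j$. Then the products $b_{1,l_1}\cdots b_{k,l_k}$ are linearly independent over $\F_1$.
\end{theorem}

The proof is in Appendix~\ref{app:ind}.

\subsection{Substitutes for the derivatives}
For each $j$, choose a basis of $\B_j$ over $\A_j$ that contains $1$. Let $W$ be the $\F_1$-span of all products $b_1\cdots b_k$ with $b_j\in\B_j$. By Theorem~\ref{thm:ind}, the products of basis elements form a basis of $W$ over $\F_1$.

Assign a real number to each element of each of the $k$ bases, with $1$ assigned to $1$. This defines $\A_j$-linear maps $\pi_j:\B_j\to\A_j$, and an $\F_1$-linear map $\pi:W\to\F_1$ such that
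\[
\pi(b_1\cdots b_k)=\pi_1(b_1)\cdots\pi_k(b_k)\qquad\forall\, b_j\in\B_j.
\]
Consider a square matrix $T$ whose $j$th column has entries in the $\F_1$-span of $\B_j$ for $j\leq k$, and whose other columns, if any, have entries in $\F_1$. Multilinearity of the determinant gives
\begin{equation}\label{eq:det}
\det T\in W,\qquad \pi(\det T)=\det\pi(T),
\end{equation}
where $\pi$ acts on $T$ entrywise. This applies to $J$. Since $\det J$ is a nonzero element of $W$, $\pi(\det J)$ is a nonzero polynomial over $\F_1$ in finitely many of the assigned numbers. We choose the numbers so that $\pi(\det J)\neq0$.

Define vectors with entries in $\A_j$ by
\[
a_{j,0}:=\Gamma_j(s_j),\qquad a_{j,l+1}:=\pi_j(a_{j,l}').
\]
The substitution $X_{j,l}\mapsto a_{j,l}$ sends $\bar J$ to the nonsingular matrix $\pi(J)$. So it extends to a homomorphism of $\R$-algebras $\ev:\mathcal R\to\F_1$.

\begin{lemma}\label{lem:ev}
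Let $R\in\mathcal R$ and $h:=\ev(R)$. If $\partial_qh\in\F_1$, then $\partial_qh=\ev(\bar\partial_qR)$.
\end{lemma}

\begin{proof}
By the chain rule in $\F_1$, we have $\partial_qh=\ev(R_{x_q})+r\,\partial_qs$, where $r$ is the row vector with entries $r_j:=\sum_l\ev(\partial R/\partial X_{j,l})\,a_{j,l}'$. Together with \eqref{eq:J}, this says that
\[
T:=\begin{bmatrix}J&\ev(P_{x_q})\\ r&\ev(R_{x_q})-\partial_qh\end{bmatrix}
\]
annihilates the vector $(\partial_qs,1)$. Thus $\det T=0$. By the hypothesis, the last column of $T$ has entries in $\F_1$. So \eqref{eq:det} applies and gives
\[
\det\begin{bmatrix}\ev(\bar J)&\ev(P_{x_q})\\ \ev(\rho(R))&\ev(R_{x_q})-\partial_qh\end{bmatrix}=0.
\]
Taking the Schur complement of $\ev(\bar J)$ and comparing with \eqref{eq:formal} proves the lemma.
\end{proof}

We have $f=\ev(Q)$, and all derivatives of $f$ belong to $\F_1$ because $f$ is $C^\infty$. By Lemma~\ref{lem:ev} and induction, $\partial^\alpha f=\ev(R_\alpha)$ for every $\alpha$. Hence, if $H((R_\alpha)_\alpha)=0$, the continuous function $H((\partial^\alpha f)_\alpha)$ is zero in $\F_0$. This holds for every choice of $\mathcal U$. If the function were nonzero on an open set, an ultrafilter containing that set would give a contradiction. This proves \eqref{eq:goal}, and with it Theorems~\ref{thm:sys} and~\ref{thm:main}.

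\section{An infinite geometric program}\label{sec:zeta}

The series \eqref{eq:zeta} converges locally uniformly for complex arguments with $\operatorname{Re}x_1>0$, so $\zeta$ and $\ln\zeta$ are analytic on the real half-plane. The Hessian of $\ln\zeta$ is the covariance matrix of $(k,\ln k)$ under a distribution that gives positive weight to every $k\geq1$. These points are not collinear, so the Hessian is positive definite. The same follows for $\zeta=\exp(\ln\zeta)$.

The following lemma is a form of Ostrowski's theorem \cite{Ost}. We include a proof for completeness.

\begin{lemma}\label{lem:ost}
The function $\zeta$ satisfies no algebraic partial differential equation on any nonempty open subset of its domain.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the real polynomial ring with one variable $\xi_p$ for each prime $p$. For $k=\prod_pp^{v_p}$, put $\xi^{[k]}:=\prod_p\xi_p^{v_p}$. In $\mathcal D[[z]]$, define
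\[
\zeta_{ij}:=\sum_{k\geq1}(-k)^i(-\ln k)^j\,\xi^{[k]}z^k.
\]
The substitution $z=e^{-x_1}$, $\xi_p=p^{-x_2}$ turns $\zeta_{ij}$ into $\partial_1^i\partial_2^j\zeta$. A differential equation valid on an open set is valid on the whole half-plane. By uniqueness of power series and linear independence of the functions $k^{-x_2}$, it gives a polynomial relation $H((\zeta_{ij}))=0$ in $\mathcal D[[z]]$.

Choose such a nonzero $H$ of least degree. Let $H_{ij}\in\mathcal D[[z]]$ be its partial derivatives, evaluated at $(\zeta_{ij})$. By minimality, they are not all zero. Let $\kappa$ be their least order in $z$, and let $h_{ij}\in\mathcal D$ be their coefficients of $z^\kappa$. For every prime $p$,
\[
\frac{\partial\zeta_{ij}}{\partial\xi_p}=(-p)^i(-\ln p)^jz^p+O(z^{2p}).
\]
Differentiate the relation with respect to $\xi_p$ and take the coefficient of $z^{\kappa+p}$. We get $\sum_{i,j}h_{ij}(-p)^i(-\ln p)^j=0$. Taking the coefficient of a monomial that occurs in some $h_{ij}$, we obtain a nonzero real polynomial that vanishes at $(p,\ln p)$ for all primes $p$. This is impossible, because its lexicographically leading term dominates as $p\to\infty$.
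\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zeta}]
Part (a) for $\zeta$ follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:ost}. A $C^2$ formulation of $\ln\zeta$ would give one of $\zeta$, by adding the definable convex constraint $e^\tau\leq\tau'$ and minimizing $\tau'$. Part (b) follows from Example~\ref{ex:sup}, Theorem~\ref{thm:sys}, and Lemma~\ref{lem:ost}.
\end{proof}

\section{Relative entropy and power cones}\label{sec:re}

In this section we prove Theorem~\ref{thm:re}. The argument is independent of the previous sections.

If the projection of the feasible set onto $y_i$ misses $\inte D_i$, then it lies on a line. In that case we replace $D_i$ by its intersection with the line and absorb this polyhedral constraint in $S$. So we may assume that $S$ has a point with $y_i\in\inte D_i$ for all $i$.

Let $\delta_i$ be the support function of $D_i$. For $x\in U$ we have $f(x)=\nabla f(x)^\top x$, and Lagrange duality gives vectors $\eta_i(x)\in\R^2$ such that
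\begin{equation}\label{eq:cone}
\tau'-\nabla f(x)^\top x'\geq\sum_{i=1}^m\Big(\delta_i(\eta_i(x))-\langle\eta_i(x),y_i'\rangle\Big)\qquad\forall(x',\tau',y')\in S.
\end{equation}
At feasible points, each term on the right is nonnegative. For $\varepsilon>0$, the left side vanishes at $(x',\tau')=(\varepsilon x,f(\varepsilon x))$. Therefore every optimal $y_i$ at $\varepsilon x$ lies in the face of $D_i$ exposed by $\eta_i(x)$. For each $i$ there are three cases:
\begin{itemize}
\item[(i)] $\eta_i(x)=0$;
\item[(ii)] $\eta_i(x)$ exposes a 1-dimensional face;
\item[(iii)] $\eta_i(x)$ exposes a single point $p_i(x)$.
\end{itemize}
Suppose that both $x$ and $\bar x$ are in case (iii) for the index $i$. Substituting an optimal solution at $\varepsilon\bar x$ in \eqref{eq:cone}, we get
\[
\varepsilon\big(f(\bar x)-\nabla f(x)^\top\bar x\big)\geq\delta_i(\eta_i(x))-\langle\eta_i(x),p_i(\bar x)\rangle\geq0.
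\]
Letting $\varepsilon\to0$ gives $p_i(\bar x)=p_i(x)$. So only one point $p_i$ occurs in case (iii).

Replace $D_i$ by $\R^2$ in case (i), by the supporting half-plane in case (ii), and by $\{p_i\}$ in case (iii). The optimal solutions at $x$ remain feasible, and \eqref{eq:cone} shows that they remain optimal. A closed convex set in the plane has at most countably many 1-dimensional faces. Hence only countably many problems arise as $x$ varies, and all of them are semialgebraic.

The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. So the graph of $f$ is covered by countably many such zero sets. By the Baire category theorem, one of the polynomials vanishes at $(x,f(x))$ on an open set, and then on all of $U$ by analyticity. Thus $f$ is algebraic. The last assertion follows because $x_1\ln(x_1/x_2)$, and $-x_1^\alpha x_2^{1-\alpha}$ for irrational $\alpha\in(0,1)$, are not algebraic on $\R^2_{++}$. \qed

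\appendix

\section{A regularity lemma for transversal arguments}\label{app:reg}

In this appendix we show that measurable solutions of a nondegenerate functional equation are Lipschitz on sets of positive measure. The idea is to average the equation along a level set of one argument. Averaging is a classical device for functional equations \cite{Jar}. Here it has to work with $C^1$ data, for an equation that holds only on a set of positive measure.

We write $|Z|$ for the Lebesgue measure of a set $Z$, and $\sigma_*\varphi$ for the density of the image of the measure $\varphi(y)\,dy$ under a map $\sigma$.

\begin{lemma}\label{lem:push}
Let $Y\subset\R^{n-1}$ be compact. Suppose that real functions $\sigma_\nu$ converge to $\sigma$ in $C^1$ on a neighborhood of $Y$, and that $\nabla\sigma\neq0$ on $Y$.
\begin{itemize}
\item[(a)] If $\varphi_\nu\to\varphi$ in $L^1(Y)$, then $(\sigma_\nu)_*\varphi_\nu\to\sigma_*\varphi$ in $L^1(\R)$.
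\item[(b)] For every Borel set $\Lambda\subseteq\R$, $\mathbf 1_\Lambda\circ\sigma_\nu\to\mathbf 1_\Lambda\circ\sigma$ in $L^1(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking images of measures does not increase the $L^1$ norm. By density and a partition of unity, in (a) we may assume that $\varphi_\nu=\varphi$ is continuous and supported in a small box on which, say, $\partial\sigma/\partial y_1\neq0$. Use $\sigma_\nu$ in place of $y_1$ as a coordinate, and integrate out the other coordinates. The resulting densities converge uniformly and have a common compact support. This proves (a).

By (a), the indicator functions in (b) converge weakly in $L^2(Y)$ and their integrals converge. Hence their $L^2$ norms converge, and the convergence is strong.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $s_1,\ldots,s_k$ be transversal on an open set $V\subseteq\R^n$, $n\geq2$. Let $e_j:\R\to\R^{m_j}$ be Borel maps, and let $\Psi$ be a vector-valued $C^1$ map on $V\times\R^{m_1}\times\cdots\times\R^{m_k}$. Suppose that
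\begin{equation}\label{eq:Psi}
\Psi\big(x,e_1(s_1(x)),\ldots,e_k(s_k(x))\big)=0
\end{equation}
on a set $Z\subseteq V$ of positive measure. Let $C_j(x)$ be the derivative of $\Psi$ with respect to $e_j$ at the point in \eqref{eq:Psi}. Assume:
\begin{itemize}
\item[(N)] for every $j$ and every nowhere vanishing Borel map $v:\R\to\R^{m_j}$, we have $C_j(x)\,v(s_j(x))\neq0$ for almost every $x\in Z$.
\end{itemize}
Then there are compact sets $\Lambda_j\subset\R$ such that each $e_j$ is Lipschitz on $\Lambda_j$ and the set $Z\cap\bigcap_js_j^{-1}(\Lambda_j)$ has positive measure.
\end{lemma}

\begin{proof}
We may assume that $Z$ is compact and lies in a ball on which each $s_j$ is the first coordinate of a $C^1$ chart. Let $(t,y)\mapsto\chi_j(t,y)$ be the inverse chart, where $t\in\R$ and $y\in\R^{n-1}$. For $E\subseteq Z$, define the slices
\[
E_{j,t}:=\{y:\chi_j(t,y)\in E\}.
\]

\smallskip
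\noindent{\bf Step 1: good slices.} For almost every $t$,
\begin{equation}\label{eq:leaf}
\big|\{y\in Z_{j,t}:C_j(\chi_j(t,y))\,v=0\}\big|=0\qquad\forall v\neq0.
\end{equation}
Indeed, the pairs $(t,v)$ violating \eqref{eq:leaf} form a Borel set. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec} gives a Lebesgue measurable selection $v(t)$ on its projection. If the projection had positive measure, a Borel version of this selection would contradict (N) by Fubini's theorem.

Apply Lusin's theorem to $e_j$ and to the $L^1(\R^{n-1})$-valued map $t\mapsto\mathbf 1_{Z_{j,t}}$. We get compact sets $\Lambda_j^0\subseteq s_j(Z)$ on which both maps are continuous and \eqref{eq:leaf} holds. We take $|s_j(Z)\setminus\Lambda_j^0|$ so small that $Z^0:=Z\cap\bigcap_js_j^{-1}(\Lambda_j^0)$ has positive measure.

\smallskip
\noindent{\bf Step 2: removing the small slices.} For $\theta>0$, define recursively
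\[
\Lambda_j^{p+1}:=\{t\in\Lambda_j^p:|Z^p_{j,t}|\geq\theta\},\qquad
Z^{p+1}:=Z\cap\bigcap_js_j^{-1}(\Lambda_j^{p+1}).
\]
These sets are compact, because the measure of a slice of a compact set is upper semicontinuous in $t$. By Fubini's theorem,
\[
|Z^p\setminus Z^{p+1}|\leq C\theta\sum_j|\Lambda_j^p\setminus\Lambda_j^{p+1}|,
\]
where $C$ depends only on the charts. The total loss over all $p$ is at most $C\theta\sum_j|\Lambda_j^0|$. Fix $\theta$ so that this is less than $|Z^0|$. Put $\Lambda_j:=\bigcap_p\Lambda_j^p$ and $Z^*:=\bigcap_pZ^p$. Then
\[
|Z^*|>0,\qquad |Z^*_{j,t}|\geq\theta\quad\forall t\in\Lambda_j.
\]
The maps $C_i$ are continuous on the compact set $Z^*$. For $t\in\Lambda_j$, the slice $Z^*_{j,t}$ consists of the $y\in Z_{j,t}$ such that $s_i(\chi_j(t,y))\in\Lambda_i$ for all $i\neq j$. By transversality, the gradient of $s_i(\chi_j(t,y))$ in $y$ does not vanish. Step 1 and Lemma~\ref{lem:push}(b) therefore give
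\begin{equation}\label{eq:slices}
|Z^*_{j,t^0}\setminus Z^*_{j,t}|\to0\qquad\text{as }t\to t^0\text{ within }\Lambda_j.
\end{equation}

\smallskip
\noindent{\bf Step 3: an extremal pair.} Suppose that some $e_j$ is not Lipschitz on $\Lambda_j$. Then, for every $L>0$,
\[
\beta:=\max_j\ \max_{t,t'\in\Lambda_j}\Big(\|e_j(t')-e_j(t)\|_\infty-L|t'-t|\Big)>0.
\]
Choose a maximizer $(j,t,t')$ with $t'>t$, and put
\[
\rho:=t'-t,\qquad\lambda:=\|e_j(t')-e_j(t)\|_\infty=L\rho+\beta.
\]
As $L\to\infty$, boundedness of the $e_j$ on $\Lambda_j$ gives $\rho\to0$, and continuity gives $\lambda\to0$. Also $\rho\leq\lambda/L=o(\lambda)$. We pass to a sequence $L\to\infty$ along which $j$ is fixed, $t$ and $t'$ tend to some $t^0\in\Lambda_j$, and
\[
\big(e_j(t')-e_j(t)\big)/\lambda\to v\neq0.
\]
All limits below are along this sequence.

Put $Y:=Z^*_{j,t^0}$ and $Y_L:=Y\cap Z^*_{j,t}\cap Z^*_{j,t'}$. By \eqref{eq:slices}, $|Y\setminus Y_L|\to0$. For $y$ near $Y$, write
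\[
\sigma_i^-(y):=s_i(\chi_j(t,y)),\qquad\sigma_i^+(y):=s_i(\chi_j(t',y)).
\]
On $Y$ we abbreviate $C_i:=C_i(\chi_j(t^0,y))$. On $Y_L$, let $\Delta_i:=e_i(\sigma_i^+)-e_i(\sigma_i^-)$. We have $\sigma_i^+-\sigma_i^-=O(\rho)$, so the definition of $\beta$ gives $\Delta_i=O(\lambda)$. Subtracting the equations \eqref{eq:Psi} at $\chi_j(t',y)$ and $\chi_j(t,y)$, we obtain
\[
\sum_{i=1}^kC_i\Delta_i=o(\lambda)\qquad\text{uniformly on }Y_L.
\]
Take the inner product with $C_jv$ and integrate. With $\varphi_i:=C_i^\top C_jv$, which does not depend on $L$, this gives
\begin{equation}\label{eq:avg}
\lambda\int_Y\|C_jv\|_2^2\,dy+\sum_{i\neq j}\int_{Y_L}\varphi_i^\top\Delta_i\,dy=o(\lambda).
\end{equation}
The first integral is positive, by \eqref{eq:leaf} and $|Y|\geq\theta$. We reach a contradiction by showing that each of the other integrals is $o(\lambda)$.

\smallskip
\noindent{\bf Step 4: the transversal terms.} Fix $i\neq j$, one component $e$ of $e_i$, and the corresponding component $\varphi$ of $\varphi_i$. We drop the index $i$ from $\sigma_i^\pm$. Let $B:=\max_{\Lambda_i}|e|$, and define
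\[
\tilde e(s):=\min\Big\{B,\ \min_{s'\in\Lambda_i}\big(e(s')+L|s-s'|\big)\Big\},\qquad s\in\R.
\]
Then $\tilde e$ is $L$-Lipschitz, $|\tilde e|\leq B$, and $0\leq e-\tilde e\leq\beta$ on $\Lambda_i$. Let $u:=e-\tilde e$ on $\Lambda_i$ and $u:=0$ elsewhere. The increments of $\tilde e$ and $u$ between $\sigma^-$ and $\sigma^+$ are $O(\lambda)$ on all of $Y$. So, at a cost of $o(\lambda)$, we may replace $e$ by $\tilde e+u$ and $Y_L$ by $Y$.

Near $Y$, both $\sigma^+$ and $\sigma^-$ converge in $C^1$ to $s_i(\chi_j(t^0,\cdot))$, whose gradient does not vanish. By Lemma~\ref{lem:push}(a),
\[
\Big|\int_Y\varphi\,\big(u(\sigma^+)-u(\sigma^-)\big)\,dy\Big|
\leq\beta\,\big\|\sigma^+_*\varphi-\sigma^-_*\varphi\big\|_{L^1}=o(\beta).
\]
For the other part, put $\sigma^a:=(1-a)\sigma^-+a\sigma^+$ for $a\in[0,1]$, and $\varphi_L:=\varphi\,(\sigma^+-\sigma^-)/\rho$. Since $s_i\circ\chi_j$ is $C^1$, $\varphi_L$ converges uniformly on $Y$. We have
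\[
\int_Y\varphi\,\big(\tilde e(\sigma^+)-\tilde e(\sigma^-)\big)\,dy
=L\rho\int_0^1\!\int_\R\frac{\tilde e\,'(s)}{L}\,(\sigma^a_*\varphi_L)(s)\,ds\,da.
\]
The functions $\tilde e/L$ are $1$-Lipschitz and tend to zero uniformly. Hence $\tilde e\,'/L\to0$ in the weak-$*$ topology of $L^\infty(\R)$. For each $a$, the densities $\sigma^a_*\varphi_L$ converge in $L^1(\R)$ by Lemma~\ref{lem:push}(a), and their $L^1$ norms are bounded uniformly in $a$. By dominated convergence, the right side is $o(L\rho)$.

Since $\lambda=L\rho+\beta$, every term with $i\neq j$ in \eqref{eq:avg} is $o(\lambda)$. This is the required contradiction.
\end{proof}

\section{Multilinear relations}\label{app:ind}

In this appendix we prove Theorem~\ref{thm:ind}. A multilinear relation need not satisfy condition (N). We obtain (N) by enlarging the vectors in the relation to maximal subspaces.

\begin{lemma}\label{lem:multi}
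Let $s_1,\ldots,s_k$ be transversal on $V\subseteq\R^n$, $n\geq2$, and let $b_j:\R\to\R^{r_j}$ be Borel maps. Let $c(x)$ be a multilinear form on $\R^{r_1}\times\cdots\times\R^{r_k}$ with coefficients in $C^1(V)$. Suppose that
\[
c(x)\neq0,\qquad c(x)\big[b_1(s_1(x)),\ldots,b_k(s_k(x))\big]=0
\]
on a set $Z$ of positive measure. Then there are an index $j$ and a nowhere vanishing $C^1$ map $a:\R\to\R^{r_j}$ such that $a(s_j(x))^\top b_j(s_j(x))=0$ on a subset of $Z$ of positive measure.
\end{lemma}

\begin{proof}
Consider the tuples $(Z',E_1,\ldots,E_k)$ with the following properties:
\begin{itemize}
\item $Z'\subseteq Z$ has positive measure;
\item $E_j(t)$, $t\in\R$, is a Borel family of subspaces of $\R^{r_j}$ of constant dimension;
\item for $x\in Z'$, we have $b_j(s_j(x))\in E_j(s_j(x))$ for all $j$, and $c(x)$ vanishes on $E_1(s_1(x))\times\cdots\times E_k(s_k(x))$.
\end{itemize}
Such tuples exist: restrict to a subset on which each $b_j(s_j(x))$ is always zero or never zero, and take the spans of the $b_j$. Choose a tuple that maximizes $\sum_j\dim E_j$.

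After shrinking $Z'$ and permuting coordinates, $E_j(s_j(x))$ is the column space of
\[
\begin{bmatrix}I\\ e_j(s_j(x))\end{bmatrix},\qquad x\in Z',
\]
for a Borel matrix-valued map $e_j$. Let $\Psi(x,e_1,\ldots,e_k)$ list the values of $c(x)$ on all choices of one column from each of these $k$ matrices. Then $\Psi$ is $C^1$, and \eqref{eq:Psi} holds on $Z'$.

We claim that (N) holds on $Z'$. Otherwise, there are $j$ and a nowhere vanishing Borel matrix-valued map $v$ such that $C_j(x)v(s_j(x))=0$ on a set $Z''\subseteq Z'$ of positive measure. Let $w(t)$ be the first nonzero column of $\left[\begin{smallmatrix}0\\ v(t)\end{smallmatrix}\right]$. For $x\in Z''$, the vector $w(s_j(x))$ is not in $E_j(s_j(x))$. By the definition of $\Psi$, $c(x)$ vanishes when its $j$th argument is $w(s_j(x))$ and the other arguments lie in the spaces $E_i(s_i(x))$. So, on $Z''$, we can replace $E_j$ by $E_j+\R w$. This contradicts maximality and proves the claim.

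By Lemma~\ref{lem:reg}, there are compact sets $\Lambda_j$ on which the $e_j$ are Lipschitz, such that $Z'\cap\bigcap_js_j^{-1}(\Lambda_j)$ has positive measure. Since $c(x)\neq0$, some $E_j$ is a proper subspace. Fix this $j$. A Lipschitz map on $\Lambda_j$ extends to a Lipschitz map on $\R$, and so it agrees with a $C^1$ map $\hat e_j$ outside a set of arbitrarily small measure \cite[Section 6.6]{EG}. As $\nabla s_j\neq0$, we can arrange that $e_j(s_j(x))=\hat e_j(s_j(x))$ on a subset of $Z'$ of positive measure. Take $a^\top$ to be a row of $[\,-\hat e_j\ \ I\,]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
Write $b_j:=(b_{j,1},\ldots,b_{j,r_j})$, and suppose that the products satisfy a nontrivial relation over $\F_1$. Choosing representatives, we get a set $Z\in\mathcal U$ and a piecewise $C^1$ multilinear form $c$ such that $c\neq0$ and $c[b_1,\ldots,b_k]=0$ at every point of $Z$.

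Every subset of $Z$ of positive measure has a subset of positive measure on which $c$ agrees with a single $C^1$ form, and each $b_j$ agrees with a single Borel function of $s_j$. Lemma~\ref{lem:multi} applies on that subset. Take a maximal disjoint family of subsets of $Z$ of positive measure on each of which the conclusion of the lemma holds. The family is countable and covers $Z$ up to a null set.

Group its members according to the index $j$ given by the lemma. One of the $k$ unions belongs to $\mathcal U$. On that union, the maps $a(s_j)$ combine to a nowhere vanishing vector; extended by zero, it has entries in $\A_j$. We thus have a nonzero $a\in\A_j^{r_j}$ with $a^\top b_j=0$ in $\F_0$. This contradicts the linear independence of $b_{j,1},\ldots,b_{j,r_j}$ over $\A_j$.
\end{proof}

\section{Comparison with some related results}\label{app:comp}

\subsection{Superpositions}
The count of derivatives in Section~\ref{sec:sys} goes back to Hilbert \cite{Hil}. Ostrowski \cite{Ost} proved that $\sum_kz^kk^{-s}$ satisfies no algebraic partial differential equation. This excludes superpositions of algebraic functions and $C^\infty$ univariate functions. The number of derivatives needed for that argument grows with the size of the superposition, so it does not exclude superpositions of any fixed finite smoothness.

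Vitushkin's entropy method handles finite smoothness, but the counterexamples it produces are themselves only finitely differentiable \cite{Vit77,Vit04}. The closest earlier work for analytic functions is that of Vitushkin and Henkin \cite{VH}. They consider sums $\sum_ip_i(x)g_i(q_i(x))$ with continuous $p_i$ and $C^1$ functions $q_i$ fixed in advance, and show that continuous outer functions $g_i$ cannot produce every analytic function. In Theorem~\ref{thm:sys}, all the univariate functions are $C^1$, but they may all depend on $f$, and they may be nested to any depth or coupled implicitly. Some smoothness assumption is necessary in Corollary~\ref{cor:zeta}(b), by the theorem of Kolmogorov \cite{Kol}.

\subsection{Lifts of convex sets}
Fawzi \cite{Faw} and Saunderson \cite{Sau} exclude lifts over products of small cones by exploiting neighborliness of the set to be represented. Scheiderer \cite{Sch18} gives convex semialgebraic sets with no semidefinite lift. Every convex semialgebraic set is available as a constraint in Definition~\ref{def:form}, so the obstruction in Theorem~\ref{thm:main} is of a different kind. It is present on every open subset of the graph of a function with positive definite Hessian. This contrasts with the semialgebraic setting, where a Nash-smooth boundary of positive curvature guarantees a second-order cone lift of a convex body \cite{Sch25}.

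\subsection{Limits of the method}
The $C^2$ hypothesis makes the functions $t_i(x)$ continuously differentiable on an open set. This lets us arrange that any two nonconstant ones are either transversal or functions of one another. For general convex $g_i$, two gradients might be parallel on a nowhere dense set of positive measure without any functional dependence, and Theorem~\ref{thm:ind} does not cover that situation. The argument also uses that each $s_j$ contributes a single column to the determinant in \eqref{eq:det}. For this reason it does not apply to tables of arbitrary bivariate functions.

\end{document}
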